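# Existence and Nonexistence of Recursive Equilibrium in Nonoptimal Stochastic One-Sector Growth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a distorted one-sector growth model has a competitive equilibrium that is recursive in capital and the current shock. The economies are bounded, have a representative household with separable utility and $cu'(c)$ bounded, and satisfy standard boundary conditions and sign restrictions on hours. Taxes and externalities are continuous in aggregate capital but need not be monotone in it. Suppose that an i.i.d. shock, however small, raises output and does not lower the wage. If its distribution is atomless, there are a least and a greatest recursive equilibrium. They bound all competitive equilibria and have price systems in $L_1$. The same holds for any distribution if, at its atoms, output and the after-tax wage are nondecreasing in capital.

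We also prove two converses, using logarithmic utility and inelastic labor. For every distribution with an atom, some economy has competitive equilibria but no recursive equilibrium. Without shocks, a smooth and productive aggregate technology guarantees a recursive equilibrium for all admissible preferences and distortions if and only if it is nondecreasing. When it is not, an open set of economies has no recursive equilibrium, continuous or otherwise.

## 1 Introduction

Economies with taxes and externalities are usually studied through a law of motion $K_{t+1}=h(K_t,z_t)$ for aggregate capital. In optimal economies the planner's policy function provides one (Prescott and Mehra (1980)). In distorted economies there is no planner, and it is not clear that capital and the current shock carry enough information. In the simplest case the question is whether one function $h$ solves
$$u'\big(F(K,z)-h(K,z)\big)=\beta E\Big[R(K',z')\,u'\big(F(K',z')-h(K',z')\big)\,\Big|\,z\Big],\qquad K'=h(K,z),$$
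at every state. Here $F$ is aggregate output, and the private return $R$ need not be the derivative of $F$.

The positive answers come from the monotone method of Coleman (1991, 2000), Greenwood and Huffman (1995), Datta, Mirman and Reffett (2002) and Morand and Reffett (2003). Mirman, Morand and Reffett (2008) and Datta, Reffett and Woźny (2018) extend it to discontinuous equilibria and to economies with dynamic complementarities. Morand and Reffett (2015), our starting point, combine the method with a Lagrange multiplier theorem in $L_\infty$. They treat deterministic distorted economies and stochastic optimal ones. Their assumptions leave the shapes of $F$ and $R$ in aggregate capital almost free, but their lattice of policies is empty unless $F$ is nondecreasing. This raises the question of whether monotonicity is a limitation of the method or a condition for existence.

On the negative side, Santos (2002) gives distorted economies in which a Markov equilibrium fails to exist or fails to be continuous. In his one-sector model it is continuity that fails. Kubler and Schmedders (2002), Krebs (2004) and Kubler and Polemarchakis (2004) obtain nonexistence with heterogeneous agents. The usual remedy is to enlarge the state, as in Duffie, Geanakoplos, Mas-Colell and McLennan (1994) and Feng, Miao, Peralta-Alva and Santos (2014). Another is to add noise that makes the transition of the state continuous in total variation, as in Duggan (2012) and Brumm, Kryczka and Kubler (2017). That continuity fails when capital is predetermined and tax rates depend on it.

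Section 2 describes the class of economies (Assumptions 1 and 2) and shows that each of their competitive equilibria has a price system in $L_1$.

Section 3 proves that monotonicity in capital is needed only at the atoms of a transitory productivity shock, and only for output and the wage (Theorem 1). With an atomless shock, recursive equilibria exist under continuous taxes and externalities of any shape in capital, with elastic labor and with an arbitrary persistent shock in addition. The case of monotone output overlaps with the work cited above. To our knowledge the nonmonotone case is new.

Section 4 shows that both ways of meeting this condition are sharp. A shock distribution guarantees existence throughout the class if and only if it is atomless (Corollary 1). A smooth, productive, deterministic technology with inelastic labor does so if and only if it is nondecreasing (Corollary 2). In the second case nonexistence survives perturbations of all the primitives, and examples can be built that defeat any given finite number of additional states (Theorem 3). One such example is the logarithmic Cobb-Douglas model with two differently taxed kinds of capital. Section 5 contains two routine proofs.

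## 2 Distorted Stochastic One-Sector Economies

### 2.1 Primitives and definition of equilibrium

The exogenous state is $z=(x,\varepsilon)\in Z=X\times\mathcal E$. The persistent component $x$ is a Markov chain with kernel $Q$ on a measurable space $X$. The transitory component $\varepsilon$ is i.i.d. with distribution $\nu$ on a compact interval $\mathcal E$. Either set may be a single point. The shocks are adapted to a filtration $\{\mathcal F_t\}$, and the law of $z_{t+1}$ given $\mathcal F_t$ is $Q(x_t,\cdot)\otimes\nu$. The filtration may also carry sunspots. We write $E_t$ for expectation given $\mathcal F_t$.

Aggregate capital lies in $\mathbb K=(0,\bar K]$ and hours lie in $[\underline n,1]$, where $0<\underline n\le1$. Labor is inelastic when $\underline n=1$. Technology and policy are summarized by three functions of $(K,N,z)$: output $F$ (including undepreciated capital), the after-tax gross return $R$, and the after-tax wage $W$. A subscript $t$ denotes evaluation at $(K_t,N_t,z_t)$. Profits and tax revenue are rebated lump sum, so the household solves
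$$\max\; E\sum_{t=0}^\infty\beta^t\,[u(c_t)-v(n_t)]$$
$$\text{s.t.}\quad c_t+k_{t+1}\le \mathcal I_t:=F_t+R_t(k_t-K_t)+W_t(n_t-N_t),\qquad k_0=K_0. \tag{1}$$
It chooses among *plans*, that is, adapted and uniformly bounded processes with $c_t>0$, $k_{t+1}\ge0$ and $n_t\in[\underline n,1]$.

**Assumption 1.** *The discount factor satisfies $0<\beta<1$. The derivative $u'$ is a continuous, strictly decreasing bijection of $(0,\infty)$. The function $e(c)=cu'(c)$ has a finite supremum $\bar e$ on $\mathbb K$. The function $v$ is increasing, strictly convex and continuously differentiable on $[0,1]$.*

The bound on $e$ holds for logarithmic utility and whenever $u$ is bounded below. It excludes constant relative risk aversion above one.

**Assumption 2.** *The functions $F,R,W$ are positive, continuous in $(K,N)$ and measurable in $z$. In addition:*

*2(i). $F\le\bar K$, $RK\le F$, and $W$ is bounded.*

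*2(ii). $F$ and $R$ are nondecreasing in $N$, and $W$ is nonincreasing in $N$.*

*2(iii). $F$ is strictly increasing in $\varepsilon$, and $W$ is nondecreasing in $\varepsilon$.*

*2(iv). $\underline r=\inf R>0$, and there are $a_0>0$ and $r_0>1$ such that $R\ge r_0$ whenever $K\le a_0$. Also $\bar F(K)=\sup_{N,z}F(K,N,z)\to0$ as $K\to0$.*

An *allocation* from the initial state $(K_0,z_0)$ is a plan $\{C_t,N_t,K_{t+1}\}$ with $K_{t+1}>0$ and $C_t+K_{t+1}=F_t$.

**Definition 1.** A *competitive equilibrium* is an allocation that has finite utility and solves the program (1) which it defines.

**Definition 2.** A *recursive equilibrium* is a measurable $h:\mathbb K\times Z\to\mathbb K$ such that, from every initial state, $K_{t+1}=h(K_t,z_t)$ is the capital process of a competitive equilibrium. A *recursive equilibrium with memory set $\mathcal M$* is defined in the same way with $K_{t+1}=h(K_t,z_t,\mu_t)$, where $\mu_t\in\mathcal M$ is any measurable function of $(t,K_0,z_0,\dots,z_t)$.

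No continuity or monotonicity is required of $h$.

### 2.2 Lagrange multipliers and price systems

We index the equilibria within a period by the multiplier $\lambda>0$ on the budget constraint. Let $N(K,z,\lambda)$ be the number $N\in[\underline n,1]$ such that
$$\big(\lambda W(K,N,z)-v'(N)\big)(n-N)\le0\quad\text{for all }n\in[\underline n,1].$$
The corresponding supply of savings is
$$S(K,z,\lambda)=F\big(K,N(K,z,\lambda),z\big)-(u')^{-1}(\lambda).$$
For $0\le k<F(K,1,z)$, let $\Lambda=\Lambda(K,z,k)$ solve $S(K,z,\Lambda)=k$. The private marginal value of capital is then
$$M(K,z,k)=\Lambda\,R\big(K,N(K,z,\Lambda),z\big).$$
The next lemma is proved in Section 5.1.

**Lemma 1.** *These functions are well defined and jointly measurable.*

*(i) $S$ is continuous in $(K,\lambda)$ and strictly increasing in $\varepsilon$. It increases strictly in $\lambda$ from $-\infty$ to $F(K,1,z)$. It is nondecreasing in $K$ at any $z$ at which $F$ and $W$ are.*

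*(ii) $\Lambda$ and $M$ are continuous in $(K,k)$ and strictly increasing in $k$, and*
$$\underline r\,u'(\bar F(K))\le M(K,z,k)\le\frac{\bar e+k\Lambda(K,z,k)}{K}.$$

Put $B=\beta\bar e/(1-\beta)$, so that $\beta(\bar e+B)=B$. A nonnegative adapted process $\{p_t\}$ is in $L_1$ if $\sum_tE\,p_t<\infty$.

**Proposition 1.** *Under Assumptions 1 and 2, an allocation with $\lambda_t=u'(C_t)$ is a competitive equilibrium if and only if:*

*(a) $N_t=N(K_t,z_t,\lambda_t)$ for all $t$;*

*(b) $\lambda_t=\beta E_t[\lambda_{t+1}R_{t+1}]$ for all $t$;*

*(c) the process $\lambda_tK_{t+1}$ is uniformly bounded.*

*In that case $\lambda_tK_{t+1}\le B$. The prices $p_t=\beta^t\lambda_t$, $p_tR_t$ and $p_tW_t$ are in $L_1$, and the allocation is also optimal under the single constraint $E\sum_tp_t(c_t+k_{t+1}-\mathcal I_t)\le0$.*

*Proof.* Consider an equilibrium. We first scale down the future, as in Kamihigashi (2002). Fix $H\in\mathcal F_t$ and $\eta\in(0,1)$. On $H$, consume $C_t+\eta K_{t+1}$ at date $t$, and multiply all later consumption and capital by $1-\eta$. This plan satisfies (1) because $RK\le F$. The loss of utility at each later date is at most $\eta\bar e/(1-\eta)$. Hence
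$$E\big[\chi_H\,(u(C_t+\eta K_{t+1})-u(C_t))\big]\le P(H)\,B\eta/(1-\eta).$$
Dividing by $\eta$ and letting $\eta\downarrow0$ gives $\lambda_tK_{t+1}\le B$. Since $F_t\ge\underline rK_t$, it follows that
$$\lambda_t\le(\bar e+B)/(\underline rK_t). \tag{2}$$

On the event $\{K_t\ge a,\ K_{t+1}\ge a\}\in\mathcal F_t$, both $C_t$ and $C_{t+1}$ are therefore bounded away from zero, and $R_{t+1}\le\bar K/a$. On any $\mathcal F_t$-measurable subset of this event we may change $k_{t+1}$ by a small constant of either sign, or move $n_t$ slightly toward $\underline n$ or $1$, and absorb the change in $c_t$ and $c_{t+1}$. The first order conditions are (a) and (b) on the event, and $a>0$ is arbitrary.

Conversely, assume (a)-(c). Then (2) holds with some constant in place of $B$. On $\{K_{t+1}\le a_0\}$, (b) gives $\beta E_t\lambda_{t+1}\le\lambda_t/r_0$. On the complement, $\lambda_{t+1}$ is bounded by a constant $C$ independent of $t$. Thus
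$$E\,p_{t+1}\le E\,p_t/r_0+C\beta^{t+1},$$
and $\{p_t\}$ is in $L_1$. So are $\{p_tW_t\}$ and, by (b), $\{p_tR_t\}$. Utility is finite because $u(C_t)\ge u(\bar K)-\lambda_t\bar K$.

For any plan, concavity and (a) bound the discounted gain in utility at date $t$ by
$$p_t\big[c_t-C_t-W_t(n_t-N_t)\big]=p_t(c_t+k_{t+1}-\mathcal I_t)+p_tR_t(k_t-K_t)-p_t(k_{t+1}-K_{t+1}).$$
Take expectations and sum over $t$. All the series converge absolutely, and the last two cancel by (b) and $k_0=K_0$. So no plan satisfying the single constraint does better than the allocation. In particular no plan satisfying (1) does. □

## 3 Existence of Recursive Equilibrium

Assumptions 1 and 2 impose no monotonicity in $K$. The only such requirement is the following.

**Condition 1.** For every $x$, every $N$ and every atom $\varepsilon$ of $\nu$, the functions $F(\cdot,N,x,\varepsilon)$ and $W(\cdot,N,x,\varepsilon)$ are nondecreasing.

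The condition is empty when $\nu$ is atomless, and it never restricts $R$. With inelastic labor $W$ plays no role and may be taken constant.

### 3.1 An operator on multipliers

We use Coleman's time iteration. The unknown is the multiplier $G(k,x)$ that households expect when the economy saves $k$. Let $\mathcal G$ be the set of measurable functions on $\mathbb K\times X$ with
$$\beta\underline r\,u'(\bar F(k))\le G(k,x)\le B/k.$$
For $G\in\mathcal G$ and $z=(x,\varepsilon)$, the excess supply of savings is
$$D_G(k;K,z)=S\big(K,z,G(k,x)\big)-k.$$
As $k\to0$ we have $G(k,x)\to\infty$, so $D_G\to F(K,1,z)>0$. Let $\bar h(K,z)<F(K,1,z)$ be the solution of $k\Lambda(K,z,k)=B$. Then $D_G\le0$ at $k=\bar h$ and $D_G<0$ for $k>\bar h$. We may therefore define, with values in $(0,\bar h]$,
$$h_G^+(K,z)=\max\{k:D_G(k;K,z)\ge0\}\quad\text{if $G$ is upper semicontinuous (usc) in $k$},$$
$$h_G^-(K,z)=\min\{k:D_G(k;K,z)\le0\}\quad\text{if $G$ is lower semicontinuous (lsc) in $k$}.$$
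Both are nondecreasing in $G$. For measurable $h$ with $0\le h\le\bar h$, put
$$Th(k,x)=\beta\int\!\!\int M\big(k,z',h(k,z')\big)\,\nu(d\varepsilon')\,Q(x,dx').$$
By Lemma 1(ii), $Th\in\mathcal G$ and $T$ preserves order.

Order preservation holds with no monotonicity in $K$, but it does not suffice. At a fixed point $D_G$ might jump from positive to negative without vanishing. We must show that $G$ can only jump upward in $k$, the property used by Milgrom and Roberts (1994) for scalar equations. This is the purpose of the next lemma.

**Lemma 2.** *Let Assumptions 1 and 2 and Condition 1 hold, and let $G\in\mathcal G$.*

*(i) If $G$ is usc in $k$ and $h_G^+$ is measurable, then $Th_G^+$ is usc and right continuous in $k$.*

*(ii) If $G$ is lsc in $k$ and $h_G^-$ is measurable, then $Th_G^-$ is lsc and left continuous in $k$.*

*Proof.* (i) Write $h=h_G^+$. Since $D_G$ is usc in $(k,K)$, the function $h(\cdot,z)$ is usc. Fix $(K,x)$. We claim that $h(\cdot,x,\varepsilon)$ is right continuous at $K$ for $\nu$-almost every $\varepsilon$.

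If $\varepsilon$ is an atom, $D_G$ is nondecreasing in $K$. Then $h(\cdot,x,\varepsilon)$ is nondecreasing and usc, hence right continuous.

For the other values, note that $G$ does not depend on $\varepsilon$. So $D_G$ is strictly increasing in $\varepsilon$, and $h(K,x,\cdot)$ is nondecreasing. Let $\varepsilon$ be an interior point of $\mathcal E$ at which $h(K,x,\cdot)$ is continuous. Take $\varepsilon'<\varepsilon$ and $k'=h(K,x,\varepsilon')$. Then
$$D_G(k';K,x,\varepsilon)>D_G(k';K,x,\varepsilon')\ge0.$$
With $k'$ held fixed, $D_G$ is continuous in $K$. Hence $h(\tilde K,x,\varepsilon)\ge k'$ for all $\tilde K$ near $K$. Letting $\varepsilon'\uparrow\varepsilon$ shows that $h(\cdot,x,\varepsilon)$ is lsc, and so continuous, at $K$. Only countably many $\varepsilon$ have been excluded, and those among them that are not atoms form a $\nu$-null set. This proves the claim.

The function $M$ is continuous in $(K,k)$ and increasing in $k$. So the integrand defining $Th$ is usc in $k$ for every $z'$, and at each given $k$ it is right continuous for almost every $z'$. It lies between $0$ and $(\bar e+B)/k$. Fatou's lemma and dominated convergence complete the proof.

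(ii) Write $h=h_G^-$. Suppose that $K_i\to K$ and $h(K_i,z)\to l$. If $l=0$, then $G(h(K_i,z),x)\to\infty$. For every $\lambda$ we would then have $S(K_i,z,\lambda)\le h(K_i,z)$ for large $i$, so $S(K,z,\lambda)\le0$. This contradicts Lemma 1(i). Hence $l>0$, and lower semicontinuity gives $D_G(l;K,z)\le0$. So $h(\cdot,z)$ is lsc.

At an atom, $h(\cdot,z)$ is also nondecreasing, hence left continuous. At an interior continuity point $\varepsilon$ of $h(K,x,\cdot)$, take $\varepsilon'>\varepsilon$ and $k'=h(K,x,\varepsilon')$. Then $D_G(k';K,x,\varepsilon)<0$, so $h(\tilde K,x,\varepsilon)\le k'$ for $\tilde K$ near $K$. Let $\varepsilon'\downarrow\varepsilon$ and conclude as in (i). □

### 3.2 Main existence result

**Theorem 1.** *Under Assumptions 1 and 2 and Condition 1 there are recursive equilibria $h^-\le h^+$ such that every competitive equilibrium, including those driven by sunspots, satisfies*
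$$h^-(K_t,z_t)\le K_{t+1}\le h^+(K_t,z_t)\quad\text{almost surely, for all }t.$$
*From every initial state, both are supported by price systems in $L_1$.*

*Proof.* Put $G_0(k,x)=B/k$, $h_i=h_{G_i}^+$ and $G_{i+1}=Th_i$. By induction each $G_i$ is usc and right continuous in $k$ (Lemma 2), and each $h_i$ is measurable (Lemma 3 in Section 5.2). Since $G_1\le G_0$, both sequences decrease. Their limits $G$ and $h^+$ are measurable, and $G$ belongs to $\mathcal G$ and is usc in $k$.

Clearly $h^+\ge h_G^+>0$. For $j\le i$ we have $D_{G_j}(h_i)\ge D_{G_i}(h_i)\ge0$, where the state is suppressed. Letting $i\to\infty$ and then $j\to\infty$ gives $D_G(h^+)\ge0$. Hence $h^+=h_G^+$. Dominated convergence gives $G=Th^+$, so $G$ is right continuous by Lemma 2.

Now $h^+<\bar K$, and $D_G(k)<0$ for all $k>h^+$. Right continuity gives $D_G(h^+)=0$, that is,
$$\Lambda\big(K,z,h^+(K,z)\big)=Th^+\big(h^+(K,z),x\big)\quad\text{for all }(K,z). \tag{3}$$
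From any initial state put
$$K_{t+1}=h^+(K_t,z_t),\quad\lambda_t=\Lambda(K_t,z_t,K_{t+1}),\quad N_t=N(K_t,z_t,\lambda_t),\quad C_t=(u')^{-1}(\lambda_t).$$
This allocation satisfies (a) of Proposition 1 by construction, (b) by (3), and (c) because $h^+\le\bar h$. So $h^+$ is a recursive equilibrium with prices in $L_1$.

Next take any competitive equilibrium. By Proposition 1, $\lambda_t\le G_0(K_{t+1},x_t)$ for all $t$. Suppose that $\lambda_t\le G_i(K_{t+1},x_t)$ for all $t$. Since $K_{t+1}=S(K_t,z_t,\lambda_t)$, we get $D_{G_i}(K_{t+1};K_t,z_t)\ge0$. Thus $K_{t+1}\le h_i(K_t,z_t)$ for all $t$, and
$$\lambda_t=\beta E_t\,M(K_{t+1},z_{t+1},K_{t+2})\le G_{i+1}(K_{t+1},x_t).$$
By induction $K_{t+1}\le h^+(K_t,z_t)$.

For $h^-$, start from $G_0=T0$, which is continuous in $k$. Put $h_i=h_{G_i}^-$ and $G_{i+1}=Th_i$. These sequences increase, to limits $G$ and $h^-$, and $G$ is lsc. From $D_{G_j}(h_i)\le0$ for $j\le i$ we obtain $h^-=h_G^-$. Then $G=Th^-$ is left continuous by Lemma 2(ii). Since $D_G>0$ to the left of $h^-$, equation (3) holds for $h^-$. Every equilibrium satisfies $\lambda_t\ge T0(K_{t+1},x_t)$, and the induction above applies with the inequalities reversed. □

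*Remark.* If an economy covered by Theorem 1 has only one recursive equilibrium, it has only one competitive equilibrium from each initial state, and sunspots cannot matter.

**Example 1.** Let $0<\gamma<1$, let $\rho\in[0,1)$ be the undepreciated fraction of capital, and put $Y=\exp(\varepsilon)A(K,x)K^\gamma N^{1-\gamma}$. Define
$$F=Y+\rho K,\qquad R=(1-\tau_k(K,z))\,\gamma Y/K+\rho,\qquad W=(1-\tau_n(K,x))(1-\gamma)Y/N.$$
The externality $A$ is bounded above and away from zero. The tax rates are nonnegative and bounded away from one. All three are continuous in $K$ and measurable in the shocks. Assumption 2 holds for large $\bar K$. If $\nu$ is atomless, Theorem 1 applies with no further restriction on $A$, $\tau_k$ or $\tau_n$. For general $\nu$ it applies when $AK^\gamma$ and $(1-\tau_n)AK^\gamma$ are nondecreasing in $K$, whatever the capital tax.

## 4 Economies without a Recursive Equilibrium

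In this section labor is inelastic and $X$ is a single point. We write $y_t=F_t$ for output and $a_t=K_{t+1}/C_t$ for the ratio of savings to consumption, so that $K_{t+1}=y_ta_t/(1+a_t)$. Distortions are described by the after-tax capital share $s=RK/F$, which will depend on $K$ alone. The Euler equation becomes
$$e(C_t)\,a_t=\beta s(K_{t+1})\,E_t\big[e(C_{t+1})(1+a_{t+1})\big]. \tag{4}$$
When $e$ is bounded away from zero, Proposition 1 says that the equilibria are exactly the bounded positive solutions of (4).

In both constructions, different initial conditions force the economy into the same state and require different continuations from it. Kubler and Schmedders (2002) use an obstruction of this kind with incomplete markets.

### 4.1 Shocks with an atom

**Theorem 2.** *Let $\nu$ have an atom, and let $u=\log$ and $\beta\in[3/8,1)$. There is an economy satisfying Assumptions 1 and 2 that has a competitive equilibrium from every initial state but no recursive equilibrium, even with a countable memory set.*

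*Proof.* Let $\varepsilon^*$ be an atom. Put $\pi=\nu\{\varepsilon^*\}$, $\pi_+=\nu\{\varepsilon>\varepsilon^*\}$ and $\bar A=\max_{\mathcal E}\exp(\varepsilon-\varepsilon^*)\ge1$. Let $k^*=20\bar A$ and $\bar K=4\bar Ak^*$. Output is $F(K,\varepsilon)=\exp(\varepsilon-\varepsilon^*)f(K)$, where $f$ is continuous and positive and satisfies:

- $f(K)=\sqrt K$ near zero, and $f\le8/\bar A$ on $(0,9\bar A]$;
- $f\le24$ on $(0,\bar K/2]$, $f$ is strictly decreasing on $[k^*/2,2k^*]$, and $f(k^*)=12$;
- $f\le3k^*$ everywhere, and $f(\bar K)=3k^*$.

Let $\beta s(K)=\sigma(K)$, where
$$\sigma(K)=\tfrac14\ \text{ for }K\le3,\qquad\sigma(K)=\tfrac34\,\frac{K}{12-K}\ \text{ for }3\le K\le4,\qquad\sigma(K)=\tfrac38\ \text{ for }K\ge4.$$
Assumption 2 holds, and (4) reads $a_t=\sigma(K_{t+1})(1+E_ta_{t+1})$. Taking suprema and infima shows that every bounded solution lies in $[1/3,3/5]$. Hence $y_t/4\le K_{t+1}\le3y_t/8$.

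From any initial state we therefore have $K_1\le\bar K/2$, $y_1\le24\bar A$ and $K_2\le9\bar A$. It follows that $y_t\le8$ and $K_{t+1}\le3$ for all $t\ge2$. So $a_t=1/3$ for $t\ge2$, and $a_1=\frac43\sigma(K_2)$. Since $y_1=K_2(1+1/a_1)$, the equation at date 1 is equivalent to
$$a_1=\tfrac13\ \text{ if }y_1<12,\qquad a_1\in[\tfrac13,\tfrac12]\ \text{ if }y_1=12,\qquad a_1=\tfrac12\ \text{ if }y_1>12.$$
The equation at date 0 becomes
$$a_0=\sigma(K_1)\Big(\frac43+\frac q6\Big),\qquad\nu\{F(K_1,\cdot)>12\}\le q\le\nu\{F(K_1,\cdot)\ge12\}, \tag{5}$$
where $q=6(E_0a_1-1/3)$. Every $q$ in this range can be attained. The lower bound on $q$ is lsc in $K_1$ and the upper bound is usc. With $K_1=y_0a_0/(1+a_0)$, the right side of (5) is thus an interval-valued correspondence from $[1/3,3/5]$ to itself with closed graph. By Kakutani's theorem an equilibrium exists from every initial state.

For $\theta\in(0,1)$ put
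$$a(\theta)=\frac12+\frac{\pi_++\theta\pi}{16},\qquad y(\theta)=k^*\Big(1+\frac1{a(\theta)}\Big)\in\Big(\frac{25}9k^*,\,3k^*\Big).$$
Some initial state $(K_0,\varepsilon^*)$ has output $y(\theta)$. In any equilibrium from that state $K_1\in[k^*/2,2k^*]$, so (5) gives $a_0=1/2+q/16$.

If $K_1<k^*$, then $f(K_1)>12$, so $q\ge\pi_++\pi$ and $a_0>a(\theta)$. But $a_0=K_1/(y(\theta)-K_1)<a(\theta)$, a contradiction. If $K_1>k^*$, then $q\le\pi_+$, and both inequalities are reversed. Hence $K_1=k^*$ and $q=\pi_++\theta\pi$. This means that
$$a_1=\frac13+\frac\theta6\quad\text{when }\varepsilon_1=\varepsilon^*.$$
For every $\theta$ the state $(k^*,\varepsilon^*)$ is reached with probability $\pi>0$, and savings at that state are different for different $\theta$. Countably many values $h(k^*,\varepsilon^*,\mu)$ cannot account for them all. □

Theorems 1 and 2 together give the first characterization.

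**Corollary 1.** *A distribution $\nu$ is atomless if and only if every economy with transitory shock $\nu$ that satisfies Assumptions 1 and 2 has a recursive equilibrium.*

*Remark.* Adding an atomless i.i.d. sunspot $x$ to the state does not restore a recursive equilibrium. The same proof shows that the mean of $a_1$ over $x_1$ at $(k^*,\varepsilon^*)$ would have to equal $1/3+\theta/6$ for every $\theta$. So an atomless transition for $z$ is not enough in Theorem 1.

### 4.2 Deterministic economies with nonmonotone output

The economy of Theorem 2 has a specially chosen technology and rests on an exact tie. We now start from a given technology and obtain an open set of counterexamples. A deterministic economy is a list $(u,\beta,F,s)$.

**Theorem 3.** *Let $F^\circ:\mathbb K\to\mathbb K$ be continuous, with $F^\circ(K)\to0$ and $F^\circ(K)/K\to\infty$ as $K\to0$. Suppose that $F^\circ$ is continuously differentiable near some $k^*\in(0,\bar K)$ at which*
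$$F^\circ(k^*)>k^*,\qquad (F^\circ)'(k^*)<0.$$
*Fix $\beta^\circ\in(k^*/F^\circ(k^*),1)$ and an integer $m\ge1$. There are a continuous $s^\circ:\mathbb K\to(0,1)$, a number $\eta>0$ and compact intervals $I_1,I_2,I_3\subset(0,\bar K)$ such that $(\log,\beta^\circ,F^\circ,s^\circ)$ satisfies Assumptions 1 and 2 and the following holds.*

*Let $(u,\beta,F,s)$ satisfy those assumptions. Suppose that the functions*
$$e-1,\qquad F-F^\circ,\qquad\beta s-\beta^\circ s^\circ$$
*are at most $\eta$ in absolute value on $\mathbb K$, and are $\eta$-Lipschitz on $I_1,I_2,I_3$ respectively. Then:*

*(i) a competitive equilibrium exists from every initial stock;*

*(ii) there are $m+1$ initial stocks from each of which the equilibrium is unique, and these equilibria have the same $K_1$ and pairwise different $K_2$.*

*In particular the economy has no recursive equilibrium, even with a memory set of $m$ elements.*

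*Proof.* The tax schedule will confine equilibrium paths to a window of width of order $\delta$ around $k^*$. In that window the Euler equation is close to a recurrence that we can design.

**Step 1: The share function.** Put
$$y^*=F^\circ(k^*),\qquad c^*=y^*-k^*,\qquad\alpha^*=k^*/c^*,\qquad b=-(F^\circ)'(k^*)>0.$$
Since $\alpha^*/(1+\alpha^*)=k^*/y^*<\beta^\circ$, we can choose $0<\alpha_-<\alpha^*<\alpha_+$ with $\kappa:=\alpha_+/(1+\alpha_-)<\beta^\circ$. For $y>k^*$ let $\alpha(y)$ be the point of $[\alpha_-,\alpha_+]$ nearest to $k^*/(y-k^*)$. For $y\le k^*$ let $\alpha(y)=\alpha_+$. The function $\alpha$ is Lipschitz.

Next put
$$d=2+4/b,\qquad L=d+2b+3,\qquad j=2m+4,\qquad\psi(\xi)=\frac{\sin(2\pi j\xi)}{4\pi j}.$$
Fix $\zeta>0$ with $\zeta(b+2)\le\min\{1/2,\ b/(8\pi j)\}$. Choose a smooth function $\varphi$ on $[-d-1,1]$ such that:

- $\varphi=bd+b\psi$ on $[0,1]$, so that $\varphi>4$ there;
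- $\varphi$ is strictly increasing on $[-d-1,0]$, with $\varphi'=1$ on $[-d-1,-d+1]$;
- $\varphi(-\zeta)<-L$, and $\varphi'\ge1/\zeta$ on the interval $J=\{\xi\in[-\zeta,0]:-L\le\varphi(\xi)\le3\}$.

Let $A_1=y^*/(c^*)^2$ and $A_2=k^*/(c^*)^2$. For small $\delta>0$ define $\Gamma$ by
$$\Gamma(k^*+\delta\xi)=\alpha^*+\delta\,[A_1\xi-A_2\varphi(\xi)],\qquad-d-1\le\xi\le1. \tag{6}$$
Put $\Gamma=\alpha_+$ for $\xi\le-d-2$ and $\Gamma=\alpha_-$ for $\xi\ge2$, and interpolate linearly on the two remaining intervals. We call the set of stocks with $-d-2\le\xi\le2$ the *window*. Extend $\varphi$ to $[-d-2,2]$ by requiring (6) to hold there. For small $\delta$, $\Gamma$ takes values in $[\alpha_-,\alpha_+]$, and the extended $\varphi$ is increasing on $[-d-2,0]$ and on $[1,2]$. Finally set
$$\beta^\circ s^\circ(k)=\frac{\Gamma(k)}{1+\alpha(F^\circ(k))}.$$
This is at most $\kappa$ and is bounded away from zero, so Assumption 2 holds.

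Take $\eta=\delta^2$. Let $I_1$ and $I_2$ be small fixed intervals centered at $c^*$ and $k^*$, and let $I_3=[k^*-(d+1)\delta,\ k^*+\delta]$. Below, $O(\cdot)$ and $o(1)$ refer to $\delta\to0$ with all other choices fixed. They are uniform over dates, equilibria and the economies in the statement.

**Step 2: Existence.** Equation (4) reads
$$a_t=g_t(1+a_{t+1}),\qquad g_t=\beta s(K_{t+1})\,e(C_{t+1})/e(C_t).$$
For small $\delta$, all possible values of $g_t$ lie in a fixed interval $[g_-,g_+]\subset(0,1)$. Given $K_0$, a sequence $\{a_t\}$ determines each $g_t$ continuously from finitely many of its terms. The map $\{a_t\}\mapsto\{g_t(1+a_{t+1})\}$ is therefore a continuous self-map of
$$\big[g_-/(1-g_-),\ g_+/(1-g_+)\big]^{\mathbb N}$$
in the product topology. The Schauder-Tychonoff theorem gives a fixed point, which proves (i). Every bounded solution lies in this set, so $a_t=O(1)$ in every equilibrium.

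**Step 3: Confinement.** We show that every equilibrium satisfies
$$a_t=\alpha(y_t)+O(\delta)=\Gamma(K_{t+1})+O(\delta). \tag{7}$$
Let $\Theta=\sup_t|a_t-\alpha(y_t)|$. By (4),
$$a_t=\Gamma(K_{t+1})\,\frac{1+a_{t+1}}{1+\alpha(y_{t+1})}+O(\eta),$$
so $|a_t-\Gamma(K_{t+1})|\le\kappa\Theta+O(\eta)$. We claim that also
$$|a_t-\alpha(y_t)|\le|a_t-\Gamma(K_{t+1})|+O(\delta).$$
Recall that $a_t=K_{t+1}/(y_t-K_{t+1})$. There are three cases.

- If $K_{t+1}$ is to the left of the window, then $\Gamma(K_{t+1})=\alpha_+$ and $\min\{a_t,\alpha_+\}\le\alpha(y_t)\le\alpha_+$.
- If it is to the right, then $\Gamma(K_{t+1})=\alpha_-$ and $\alpha_-\le\alpha(y_t)\le\max\{a_t,\alpha_-\}$.
- If it is in the window, then $C_t=K_{t+1}/a_t$ is bounded away from zero, so $k^*/(y_t-k^*)=a_t+O(\delta)$. Up to $O(\delta)$, $|a_t-\alpha(y_t)|$ is then the distance from $a_t$ to $[\alpha_-,\alpha_+]$, an interval that contains $\Gamma(K_{t+1})$.

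The claim holds in each case. Hence $\Theta\le\kappa\Theta+O(\delta)$, and (7) follows.

Write $K_t=k^*+\delta\xi_t$. From now on we consider the initial stocks
$$\xi_0=(\tau-\varphi(-d))/b,\qquad\tau\in[1/4,3/4].$$
Then $y_0=y^*+O(\delta)$, so (7) gives $\Gamma(K_1)=\alpha^*+O(\delta)$. Thus $K_1$ is in the window. By induction $\xi_t\in[-d-2,2]$ for all $t\ge1$.

**Step 4: The local recurrence.** In the unperturbed economy, the Euler equation near $(k^*,k^*,k^*)$ can be written $\Gamma(K_{t+1})=\Phi(K_t,K_{t+1},K_{t+2})$, where
$$\Phi(K,k,k')=\frac{k}{F^\circ(K)-k}\cdot\frac{F^\circ(k)-k'}{F^\circ(k)-k^*}.$$
In a perturbed economy the equation has one more term. It is a function of $(K,k,k')$ of size $O(\eta)$, with Lipschitz constant $O(\eta)$ on the region where $k\in I_3$.

The function $\Phi$ is continuously differentiable near $(k^*,k^*,k^*)$. At that point its value is $\alpha^*$ and its gradient is $(bA_2,A_1,-A_2)$. Substituting (6) and dividing by $\delta A_2$ gives
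$$\varphi(\xi_{t+1})=\xi_{t+2}-b\xi_t+r_t,\qquad t\ge0. \tag{8}$$
Here $r_t=r(\xi_t,\xi_{t+1},\xi_{t+2})$ for a function $r$ that is $o(1)$ on the bounded set of relevant arguments. Its Lipschitz constant is $o(1)$ on the part of that set where the middle argument lies in $[-d-1,1]$.

**Step 5: Location of the path.** For $t\ge1$, (8) gives $\varphi(\xi_{t+1})\ge-L$, so $\xi_{t+1}>-\zeta$. For $t\ge2$ it then gives $\varphi(\xi_{t+1})\le2+b\zeta+o(1)\le3$. Since $\varphi>4$ on $[0,2]$, we conclude that
$$\xi_t\in J\quad\text{for all }t\ge3.$$
Put $w=\xi_1+d$. The equations at dates 0 and 1 are
$$\varphi(w-d)-\varphi(-d)=\xi_2-\tau+r_0, \tag{9}$$
$$bw=bd-\varphi(\xi_2)+\xi_3+r_1. \tag{10}$$

Suppose that $\xi_2\ge1$. Then $\varphi(\xi_2)\ge bd$, and (10) gives $w\le1/8$. The left side of (9) is then at most $1/8$, while the right side is at least $1/4-o(1)$. Suppose instead that $\xi_2\le0$. Then $\varphi(\xi_2)\le bd$, and (10) gives $w\ge-1/8$. The left side of (9) is then at least $-1/8$, while the right side is at most $-1/4+o(1)$. Both cases are impossible.

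Hence $0<\xi_2<1$, and (10) becomes
$$w=-\psi(\xi_2)+(\xi_3+r_1)/b,\qquad|\xi_3+r_1|/b<1/(4\pi j). \tag{11}$$
In particular $|w|<1/(2\pi j)$. So (9) becomes
$$\xi_2=\tau+w-r_0. \tag{12}$$
Every $\xi_t$ with $t\ge1$ now lies in $[-d-1,1]$, where the Lipschitz bound on $r$ applies.

**Step 6: Uniqueness.** Consider two equilibria with parameters $\tau$ and $\tau'$. Let $\Delta_t=|\xi_t-\xi_t'|$ and $\Delta=\sup_{t\ge3}\Delta_t$. Subtract the two versions of (8) for $t\ge2$ and use $\varphi'\ge1/\zeta$ on $J$. This gives
$$\Delta\le\zeta(b+2)\max\{\Delta_2,\Delta\}.$$
Since $\zeta(b+2)\le1/2$, we get $\Delta\le\zeta(b+2)\Delta_2$. In particular $\Delta\le\Delta_2$ and $\Delta/b\le\Delta_2/10$.

As $|\psi'|\le1/2$, (11) gives
$$\Delta_1\le\tfrac12\Delta_2+\tfrac1{10}\Delta_2+o(1)\max\{\Delta_1,\Delta_2\},$$
so $\Delta_1\le\frac23\Delta_2$. Since $\Delta_0=|\tau-\tau'|/b$, (12) then gives $\Delta_2\le4|\tau-\tau'|$. The equilibrium is therefore unique for each $\tau$, and $\xi_2$ and $w$ are Lipschitz functions of $\tau$.

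**Step 7: Paths that meet and separate.** By (12), $|\xi_2-\tau|<1/8$. As $\tau$ runs from $1/4$ to $3/4$, $\xi_2$ therefore crosses $[3/8,5/8]$. This interval contains $j/2=m+2$ consecutive extrema of $\psi$, with values alternating between $\pm1/(4\pi j)$. Consider the first $\tau$ at which $\xi_2$ reaches each of them. These values of $\tau$ are increasing, and by (11) the signs of $w$ at them alternate.

So $w$ has at least $m+1$ zeros. They correspond to different initial stocks, all with $K_1=k^*-\delta d$. Since $F$ is strictly decreasing near $k^*$, the values $C_0=F(K_0)-K_1$ are different. By $u'(C_0)=\beta R(K_1)u'(C_1)$, so are the values $C_1$, and hence the values $K_2=F(K_1)-C_1$. This proves (ii) once $\delta$ is fixed small enough. □

Theorems 1 and 3 together give the second characterization.

**Corollary 2.** *Let $F:\mathbb K\to\mathbb K$ be continuously differentiable, with $F(K)>K$ on $(0,\bar K)$, and with $F(K)\to0$ and $F(K)/K\to\infty$ as $K\to0$. Then $F$ is nondecreasing if and only if every deterministic economy with inelastic labor and output $F$ that satisfies Assumptions 1 and 2 has a recursive equilibrium.*

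*Remark.* Discarding a Lebesgue null set of initial stocks does not restore existence in Theorem 3. By Step 7, $w$ takes every value near zero at least $m+1$ times. Being Lipschitz, it maps null sets to null sets.

*Remark.* Corollaries 1 and 2 say which shocks and which technologies guarantee existence. They do not say that an individual economy violating Condition 1 has no recursive equilibrium. We have proved openness only in the deterministic case.

### 4.3 Misallocation in a Cobb-Douglas economy

Aggregate output can fall with aggregate capital even when the technology is neoclassical, because the loss from a distortion can grow with capital.

**Example 2.** Utility is logarithmic and $\beta\in(0,1)$ is given. Savings are divided between two kinds of capital, $K^1+K^2=K\le1$, which depreciate fully. Output is $(K^1)^{\gamma_1}(K^2)^{\gamma_2}$, with $\gamma_i>0$ and $\gamma_1+\gamma_2<1$. The owner of capital of kind $i$ keeps the fraction $\theta_i(K)$ of its marginal product, and the revenue is rebated.

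Both kinds are held only if their after-tax returns are equal. This gives $K^1=\omega K$ with $\omega=\gamma_1\theta_1/(\gamma_1\theta_1+\gamma_2\theta_2)$. The economy thus has the reduced form
$$F(K)=\omega(K)^{\gamma_1}(1-\omega(K))^{\gamma_2}K^{\gamma_1+\gamma_2},\qquad s=\gamma_1\theta_1+\gamma_2\theta_2.$$
Any pair $(\omega,s)$ arises in this way, from $\theta_1=\omega s/\gamma_1$ and $\theta_2=(1-\omega)s/\gamma_2$.

Fix $\omega^*\in(0,1)$ different from the efficient share $\gamma_1/(\gamma_1+\gamma_2)$, and take $k^*$ small. Let $\omega:[0,1]\to(0,1)$ be smooth, with $\omega(k^*)=\omega^*$. Let it move away from the efficient share at $k^*$ fast enough that $F'(k^*)<0$. Then Theorem 3 applies. Choosing $\alpha_\pm$ close to $\alpha^*$ keeps $s^\circ$ uniformly close to the small number $k^*/(\beta F(k^*))$, so both $\theta_i$ lie in $(0,1)$.

This economy has no externality and no subsidy, and it has competitive equilibria with prices in $\ell^1$. It has no recursive equilibrium. Now multiply output by $\exp(\varepsilon)$, with $\varepsilon$ i.i.d. and uniform on an arbitrarily short interval $[-\epsilon_0,0]$. By Theorem 1 a recursive equilibrium exists.

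## 5 APPENDIX: Mathematical tools and results

### 5.1 Proof of Lemma 1

The function $N\mapsto v'(N)-\lambda W(K,N,z)$ is continuous and strictly increasing. So $N(K,z,\lambda)$ exists and is unique. For $n\in[\underline n,1)$,
$$N(K,z,\lambda)\le n\iff v'(n)\ge\lambda W(K,n,z).$$
Hence $N$ is jointly measurable and nondecreasing in $\lambda$ and $\varepsilon$. It is nondecreasing in $K$ when $W$ is, and it equals $1$ for large $\lambda$. It is continuous in $(K,\lambda)$ because it has closed graph and compact range. Part (i) follows from Assumptions 2(ii) and 2(iii) and the properties of $u'$.

By (i), $\Lambda$ is well defined, continuous in $(K,k)$ and strictly increasing in $k$. It is measurable because $\Lambda\le\lambda$ if and only if $S(K,z,\lambda)\ge k$. These properties pass to $M$, since $R$ is positive and nondecreasing in $N$.

Finally, consumption $c=(u')^{-1}(\Lambda)=F-k$ is at most $\bar F(K)$, which gives the lower bound on $M$. The upper bound follows from $KM\le\Lambda F=e(c)+k\Lambda$. □

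### 5.2 Measurability of the extremal solutions

**Lemma 3.** *Let $G\in\mathcal G$. If $G$ is usc and right continuous in $k$, then $h_G^+$ is measurable. If $G$ is lsc and left continuous in $k$, then $h_G^-$ is measurable.*

*Proof.* Let $0<a<\bar K$. In the first case $D_G$ attains its maximum over $[a,\bar K]$ and is negative at $\bar K$. By right continuity,
$$\{h_G^+\ge a\}=\Big\{\sup_{k\in\mathbb Q\cap[a,\bar K]}D_G(k;\cdot)\ge0\Big\}.$$
In the second case $D_G$ is lsc and has a positive limit at $k=0$, so a nonpositive infimum over $(0,a]$ is attained. By left continuity,
$$\{h_G^-\le a\}=\Big\{\inf_{k\in\mathbb Q\cap(0,a]}D_G(k;\cdot)\le0\Big\}.$$
Both sets are measurable. □

## References

Brumm, J., D. Kryczka and F. Kubler (2017) "Recursive Equilibria in Dynamic Economies with Stochastic Production", Econometrica, Vol. 85(5), pp. 1467-1499.

Coleman, W. J. (1991) "Equilibrium in a Production Economy with an Income Tax", Econometrica, Vol. 59(4), pp. 1091-1104.

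Coleman, W. J. (2000) "Uniqueness of an Equilibrium in Infinite-Horizon Economies Subject to Taxes and Externalities", Journal of Economic Theory, Vol. 95, pp. 71-78.

Datta, M., L. Mirman and K. Reffett (2002) "Existence and Uniqueness of Equilibrium in Distorted Dynamic Economies with Capital and Labor", Journal of Economic Theory, Vol. 103, pp. 377-410.

Datta, M., K. Reffett and Ł. Woźny (2018) "Comparing Recursive Equilibrium in Economies with Dynamic Complementarities and Indeterminacy", Economic Theory, Vol. 66, pp. 593-626.

Duffie, D., J. Geanakoplos, A. Mas-Colell and A. McLennan (1994) "Stationary Markov Equilibria", Econometrica, Vol. 62(4), pp. 745-781.

Duggan, J. (2012) "Noisy Stochastic Games", Econometrica, Vol. 80(5), pp. 2017-2045.

Feng, Z., J. Miao, A. Peralta-Alva and M. Santos (2014) "Numerical Simulation of Nonoptimal Dynamic Equilibrium Models", International Economic Review, Vol. 55(1), pp. 83-110.

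Greenwood, J. and G. Huffman (1995) "On the Existence of Nonoptimal Equilibria in Dynamic Stochastic Economies", Journal of Economic Theory, Vol. 65, pp. 611-623.

Kamihigashi, T. (2002) "A Simple Proof of the Necessity of the Transversality Condition", Economic Theory, Vol. 20, pp. 427-433.

Krebs, T. (2004) "Non-Existence of Recursive Equilibria on Compact State Spaces When Markets Are Incomplete", Journal of Economic Theory, Vol. 115, pp. 134-150.

Kubler, F. and H. Polemarchakis (2004) "Stationary Markov Equilibria for Overlapping Generations", Economic Theory, Vol. 24, pp. 623-643.

Kubler, F. and K. Schmedders (2002) "Recursive Equilibria in Economies with Incomplete Markets", Macroeconomic Dynamics, Vol. 6, pp. 284-306.

Milgrom, P. and J. Roberts (1994) "Comparing Equilibria", American Economic Review, Vol. 84(3), pp. 441-459.

Mirman, L., O. Morand and K. Reffett (2008) "A Qualitative Approach to Markovian Equilibrium in Infinite Horizon Economies with Capital", Journal of Economic Theory, Vol. 139, pp. 75-98.

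Morand, O. and K. Reffett (2003) "Existence and Uniqueness of Equilibrium in Nonoptimal Unbounded Infinite Horizon Economies", Journal of Monetary Economics, Vol. 50, pp. 1351-1373.

Morand, O. and K. Reffett (2015) "Lagrange Multipliers in Convex Programs with Applications to Classical and Nonoptimal Stochastic One-Sector Growth Models", working paper.

Prescott, E. and R. Mehra (1980) "Recursive Competitive Equilibrium: The Case of Homogeneous Households", Econometrica, Vol. 48(6), pp. 1365-1379.

Santos, M. (2002) "On Non-Existence of Markov Equilibria in Competitive-Market Economies", Journal of Economic Theory, Vol. 105, pp. 73-98.
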